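\documentclass[leqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\hF}{\widehat F}
\newcommand{\hV}{\widehat V}
\newcommand{\hS}{\widehat S}
\newcommand{\hQ}{\widehat Q}
\newcommand{\ul}{\underline}
\newcommand{\convd}{\overset{d}{\to}}
\newcommand{\convP}{\overset{P}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the limit theorem for a break\\ in the shape of intraday volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
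\maketitle

\begin{abstract}
Kokoszka, Kutta, Mohammadi, Wang and Wang test for a break in the shape of intraday volatility with a CUSUM statistic built from $N$ daily curves, each observed on a grid of size $K$. Their main theorem gives the null limit and the consistency of this statistic, whatever the relative growth of $N$ and $K$. We give a short proof under the same assumptions. An algebraic identity and one time change couple each daily curve with a Gaussian curve. The coupling errors do not accumulate over the days, and for Gaussian curves the law of the statistic is explicit. No central limit theorem, tightness argument or truncation is needed. The method also gives a rate of convergence and removes a growth condition from the results on local alternatives.
\end{abstract}

\noindent MSC 2020 subject classifications: 62R10, 62G10, 60F05.\\
Keywords and phrases: Change point, Coupling, Functional data, Realized volatility.

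\section{Introduction}\label{s:intro}

Let $R_i(t)$, $t\in[0,1]$, be the cumulative log return of an asset on trading day $i$, $1\le i\le N$, recorded at the times $k/K$. The realized quadratic variation and its standardized version are
\begin{equation}\label{e:QF}
\hQ_i(t)=\sum_{1\le k\le Kt}\Big\{R_i\Big(\frac kK\Big)-R_i\Big(\frac{k-1}K\Big)\Big\}^2,
\qquad \hF_i(t)=\frac{\hQ_i(t)}{\hQ_i(1)} .
\end{equation}
The curve $\hF_i$ shows how the volatility of day $i$ is spread over that day. To decide whether this shape changes with $i$, Kokoszka, Kutta, Mohammadi, Wang and Wang \cite{KKMWW} use the statistic
\begin{equation}\label{e:S1}
\hS^{(1)}=\frac K{N^2}\sum_{n=1}^N\int_0^1\Big(\sum_{i=1}^n\hF_i(t)-\frac nN\sum_{i=1}^N\hF_i(t)\Big)^2dt .
\end{equation}
Their main result, Theorem 4.1 of \cite{KKMWW}, states that $\hS^{(1)}$ tends in law to a weighted sum of integrated squared Brownian bridges if the shape is stable, and diverges otherwise. It allows $N$ and $K$ to grow at unrelated rates.

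The original proof has three stages. First, moment, maximal and exponential inequalities are derived for the realized quadratic variation. Next, the mean and covariance of $\hF_i$ are computed by truncating its random denominator. Finally, a functional limit theorem for the partial sums is obtained from a central limit theorem for arrays in Hilbert space \cite{KMM} and an invariance principle in Banach space \cite{Kuelbs}.

We prove the theorem without any of these stages. The argument rests on three observations.
\begin{enumerate}
\item The error of $\hF_i$ is \emph{exactly} a combination of the errors of its numerator and denominator, with coefficients bounded by one, see \eqref{e:id}. Small denominators therefore need no attention.
\item The error of the numerator is a martingale whose quadratic variation is almost deterministic. A time change puts it close, in mean square, to a Gaussian curve.
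\item The square root of \eqref{e:S1} is a seminorm of the data. It ignores a common bias, and independent errors move it, in mean square, by no more than the error of a single day.
\end{enumerate}
We may thus replace the data by Gaussian curves, at a cost that vanishes as $K\to\infty$ uniformly in $N$. What remains of the limit in $N$ is the convergence of a Riemann sum. The whole proof consists of Lemma \ref{l:cusum}, Appendix \ref{a:A} and Section \ref{a:B1}. Beyond It\^o's formula and isometry and the spectral theorem, it uses only the Dambis--Dubins--Schwarz theorem, which is also among the preliminaries of \cite{KKMWW}.

\medskip
\noindent{\bf Related research on change points in curves} \
The model comes from \cite{KMWW}. CUSUM tests for the mean of functional data, and the reduction of their limits to Brownian bridges through principal components, are standard, see \cite{BGHK,HKR}. Andersen, Tan, Todorov and Zhang \cite{ATTZ1,ATTZ2} test and monitor the stability of volatility curves in a general semimartingale model by means of invariance principles under mixing. Kutta and Kokoszka \cite{KK} bound the Prokhorov and Wasserstein distances between a functional partial sum process and its Gaussian limit. Our task is easier than theirs because each single curve $\hF_i$ is already nearly Gaussian. This fact is recorded in Lemma 4.1 of \cite{KKMWW}, but the proof of the main theorem there does not use it. We know of no other proof of that theorem.

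\medskip
\noindent{\bf Related research on couplings} \
The devices we combine are classical. Embedding a sum in a Wiener process and comparing the random clock with its mean is the method of Skorokhod \cite{Sk}. Writing a discretization error as a stochastic integral is routine, see \cite{JP}. In \cite[Appendix H]{FTW}, a limit theorem for realized variance is derived from a martingale limit theorem that is proved by time change. The fact that mean square couplings pass to normalized independent sums without loss is the basic property of the Mallows metric, see \cite{Mallows} and \cite[Section 8]{BF}. Our contribution is to show that these devices, together with \eqref{e:id}, are all that the theorem requires.

\medskip
Section \ref{s:prelim} presents the two tools, and Section \ref{s:model} the model. Section \ref{s:tests} states the main theorem, followed by further results of \cite{KKMWW} that the same tools recover, sharpen or correct. Appendix \ref{a:A} treats a single day, and Appendix \ref{a:B} completes the proofs.

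\section{Mathematical preliminaries}\label{s:prelim}

We use the Dambis--Dubins--Schwarz theorem in the following form, see \cite[Section 3.4.B]{KS}. Let $M$ be a continuous local martingale for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Suppose that $M(0)=0$ and that the quadratic variation $[M]_t$ tends to infinity, and put $\rho_s=\inf\{t:[M]_t>s\}$. Then $B(s)=M(\rho_s)$ is a standard Wiener process for the filtration $(\mathcal F_{\rho_s})$, each $[M]_t$ is a stopping time of that filtration, and $M(t)=B([M]_t)$. If $\E[M]_t<\infty$ and $v\ge0$ is a constant, the It\^o isometry for the integrand $\II\{s\le[M]_t\}-\II\{s\le v\}$ gives
\begin{equation}\label{e:dds}
\E\{M(t)-B(v)\}^2=\E\,\big|[M]_t-v\big| .
\end{equation}

The second tool is elementary. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2=L^2([0,1])$; real numbers are regarded as constant functions. For $x=(x_1,\dots,x_N)$ with $x_i\in L^2$, put
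\[
C_n(x)=\sum_{i=1}^N\Big(\II\{i\le n\}-\frac nN\Big)x_i,
\qquad |x|_N^2=\frac1{N^2}\sum_{n=1}^N\|C_n(x)\|^2 .
\]
With this notation, $\hS^{(1)}=K\,|(\hF_1,\dots,\hF_N)|_N^2$.

\begin{lemma}\label{l:cusum}
\emph{(i)} $|\cdot|_N$ is a seminorm that vanishes when $x_1=\dots=x_N$.

\noindent\emph{(ii)} If $Y_1,\dots,Y_N$ are independent and square integrable, then $\E|Y-\E Y|_N^2\le\max_i\E\|Y_i\|^2$.

\noindent\emph{(iii)} Let $\theta\in(0,1)$ and $m=\lfloor N\theta\rfloor\ge1$. If $x_1=\dots=x_m$ and $x_{m+1}=\dots=x_N$, then
\[
C_n(x)=h_n\,(x_1-x_N),\qquad |x|_N=\gamma_N\sqrt N\,\|x_1-x_N\|,
\]
where $h_n=n\wedge m-nm/N$ and $\gamma_N\to\theta(1-\theta)/\sqrt3$.
\end{lemma}

\begin{proof}
The map $C_n$ is linear and its coefficients add up to zero, which gives (i). They lie in $[-1,1]$, so by independence $\E\|C_n(Y-\E Y)\|^2\le\sum_i\E\|Y_i\|^2$, which gives (ii). The first $m$ of them add up to $h_n$, and $\gamma_N^2=N^{-3}\sum_nh_n^2\to\int_0^1(u\wedge\theta-u\theta)^2du=\theta^2(1-\theta)^2/3$.
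\end{proof}

\section{Statistical model and hypotheses}\label{s:model}

In the model of \cite{KKMWW}, the returns are
\[
R_i(t)=e^{g_i}\int_0^t\sigma_i(u)\,dW_i(u),\qquad t\in[0,1],
\]
with real random variables $g_i$ and deterministic functions $\sigma_i$. For a fixed $\theta\in(0,1)$, one has $\sigma_i=\sigma_{(1)}$ if $i\le\lfloor N\theta\rfloor$ and $\sigma_i=\sigma_{(2)}$ otherwise. The shape of a volatility function $\sigma$ is described by
\[
f(t)=\frac{\sigma^2(t)}{\|\sigma\|^2},\qquad F(t)=\int_0^tf(u)\,du ,
\]
and we attach to $f$ and $F$ the same subscripts as to $\sigma$. The hypotheses of a stable shape, a stable total volatility and no change at all are, respectively,
\[
H_0^{(1)}:\ F_{(1)}=F_{(2)},\qquad H_0^{(2)}:\ \|\sigma_{(1)}\|=\|\sigma_{(2)}\|,\qquad H_0:\ \sigma_{(1)}=\sigma_{(2)} .
\]
The factor $e^{2g_i}\|\sigma_i\|^2$ cancels in the ratio in \eqref{e:QF}. Hence $\hF_i$ is a function of $f_i$ and $W_i$ only.

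\section{Limit theory for the change point tests}\label{s:tests}

All limits are taken as $N\to\infty$, with an arbitrary sequence $K=K_N\to\infty$. The conditions below are those of \cite{KKMWW}. The last two are needed only in Section \ref{ss:other}.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item The functions $\sigma_{(1)}$ and $\sigma_{(2)}$ are continuous and strictly positive on $[0,1]$.
\item The $W_i$ are independent standard Wiener processes.
\item The sequence $(g_i)$ is independent of $(W_i)$.
\item The sequence $(g_i)$ is weakly stationary with mean zero and long-run variance $\lambda>0$. The process $(\lambda N)^{-1/2}\sum_{i\le Nx}g_i$, $x\in[0,1]$, converges weakly to a standard Wiener process.
\end{enumerate}
\end{assumption}

\subsection{Inference for a change in shape}

The main theorem is Theorem 4.1 of \cite{KKMWW}.

\begin{theorem}\label{t:main}
Let Conditions 1 and 2 of Assumption \ref{as} hold. Then the limit
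\begin{equation}\label{e:cF}
c_F(s,t)=\lim_{K\to\infty}K\Cov\big(\hF_1(s),\hF_1(t)\big)
\end{equation}
exists, uniformly in $s,t\in[0,1]$. Under $H_0^{(1)}$,
\[
\hS^{(1)}\convd S^{(1)}:=\sum_{\ell=1}^\infty\lambda_\ell\int_0^1\BB_\ell^2(x)\,dx ,
\]
where the $\lambda_\ell$ are the eigenvalues of $c_F$ and the $\BB_\ell$ are independent Brownian bridges. If $H_0^{(1)}$ fails, then $\hS^{(1)}\convP\infty$.
\end{theorem}

\begin{remark}\label{r:rate}
The proof gives a rate. Let $\omega$ be the modulus of continuity of $f=f_{(1)}$, and let $d_2$ be the Mallows (quadratic Wasserstein) distance between laws. Under $H_0^{(1)}$, for all $N$ and $K$,
\begin{equation}\label{e:rate}
d_2\Big(\sqrt{\hS^{(1)}},\sqrt{S^{(1)}}\Big)\le c\,\big\{N^{-1/2}+K^{-1/4}+\omega(1/K)\big\},
\end{equation}
where $c$ depends only on $\max f$.
\end{remark}

\begin{remark}
The proof also identifies the kernel. With $F=F_{(1)}$ and $v(t)=2\int_0^tf^2(u)\,du$,
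\begin{equation}\label{e:kernel}
c_F(s,t)=v(s\wedge t)-F(s)v(t)-F(t)v(s)+F(s)F(t)v(1).
\end{equation}
The formula in Theorem B.1 of \cite{KKMWW} lacks the factor $2=\Var\chi_1^2$. This does not affect their Theorem 4.1 or their test, which rely on the definition \eqref{e:cF}. As a check, for constant $\sigma$ and $t=k/K\in(0,1)$, the variable $\hF_1(t)$ has a beta law with variance $2t(1-t)/(K+2)$.
\end{remark}

The next two results are Theorems 4.2 and 4.3 of \cite{KKMWW}, freed from the additional condition $a_NK\to\infty$ imposed there.

\begin{theorem}\label{t:local}
Let Conditions 1 and 2 hold with $\sigma_{(2)}=\sigma_{(1)}+a_N\tilde\sigma$. Here $(a_N)$ is positive and bounded, $\tilde\sigma$ is continuous and strictly positive, and $\tilde\sigma/\sigma_{(1)}$ is not constant. Then $\hS^{(1)}\convP\infty$ if and only if $a_N\sqrt{NK}\to\infty$.
\end{theorem}

\begin{theorem}\label{t:est}
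In the setting of Theorem \ref{t:local}, suppose that $a_N\sqrt{NK}\to\infty$. If $N\hat\theta^{(1)}$ maximizes $\|C_n(\hF_1,\dots,\hF_N)\|$ over $1\le n\le N$, then
\[
\hat\theta^{(1)}-\theta=O_P\Big(\max\Big\{\frac1{a_N^2NK},\frac1N\Big\}\Big).
\]
\end{theorem}

\subsection{Inference for total volatility and for arbitrary changes}\label{ss:other}

The other two statistics of \cite{KKMWW} are
\[
\hS^{(2)}=\big|\big(\log\hQ_1(1),\dots,\log\hQ_N(1)\big)\big|_N^2,
\qquad \hS=-2\sum_{j=1}^2\log\big\{1-\Lambda^{(j)}(\hS^{(j)})\big\}.
\]
Here $\Lambda^{(j)}$ is the distribution function of $S^{(j)}$, and $S^{(2)}=4\lambda\int_0^1\BB^2(x)\,dx$ for a Brownian bridge $\BB$ independent of the $\BB_\ell$.

\begin{proposition}\label{p:other}
Let Assumption \ref{as} hold.

\noindent\emph{(i)} Under $H_0$, $(\hS^{(1)},\hS^{(2)})\convd(S^{(1)},S^{(2)})$ and $\hS\convd\chi_4^2$.

\noindent\emph{(ii)} We have $\hS^{(2)}\convP\infty$ if $H_0^{(2)}$ fails, and also if $\sigma_{(2)}=(1+a_N)\sigma_{(1)}$ with $(a_N)$ positive and bounded and $a_N\sqrt N\to\infty$. If $H_0$ fails, then $\hS\convP\infty$.

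\noindent\emph{(iii)} Suppose only that $H_0^{(2)}$ holds. If $N/K^2\to0$, then $\hS^{(2)}\convd S^{(2)}$. If $N/K^2\to\infty$ and $\|f_{(1)}\|\ne\|f_{(2)}\|$, then $\hS^{(2)}\convP\infty$.
\end{proposition}

Parts (i) and (ii) contain Propositions 4.1 and 4.2 and Theorem 4.5 of \cite{KKMWW}. Theorem 4.4 there asserts that $\hS^{(2)}\convd S^{(2)}$ under $H_0^{(2)}$, with no condition relating $N$ and $K$. Part (iii) shows that some such condition is needed when the shape changes. We do not treat the two remaining change point estimators of \cite{KKMWW}.

\newpage
\appendix
\centerline{\LARGE\bf Proofs}

\bigskip
\noindent Throughout, $c$, $c_1$ and $c_2$ are positive constants that do not depend on $N$, $K$ or $t$. The value of $c$ may differ between occurrences.

\section{Gaussian approximation of a single realized curve}\label{a:A}

We consider one day and omit its index. Put $X(t)=\int_0^t\sqrt{f(u)}\,dW(u)$, $A=\max f$ and $\ul t=\lfloor Kt\rfloor/K$. The increment of $X$ over the cell $I_k=[(k-1)/K,k/K]$ equals $\sqrt{p_k}\,\xi_k$, where the $\xi_k$ are independent standard normal variables and
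\[
p_k=\int_{I_k}f(u)\,du\le\frac AK,\qquad \sum_{k=1}^Kp_k=1 .
\]
Thus $\hF=\hV/\hV(1)$, where $\hV(t)=\sum_{k\le Kt}p_k\xi_k^2$. Let $U=\sqrt K(\hV-F)$. Since $\hF(t)\hV(1)=\hV(t)$ and $F(1)=1$, we have the identity
\begin{equation}\label{e:id}
\sqrt K\{\hF(t)-F(t)\}=U(t)-\hF(t)\,U(1),\qquad\text{where } 0\le\hF(t)\le1 .
\end{equation}
Moreover, $\E U^2(t)=2K\sum_{k\le Kt}p_k^2+K\{F(t)-F(\ul t)\}^2\le3A$, so \eqref{e:id} gives
\begin{equation}\label{e:mse}
\E\{\hF(t)-F(t)\}^2\le12A/K .
\end{equation}
Recall that $v(t)=2\int_0^tf^2(u)\,du$ and that $\omega$ is the modulus of continuity of $f$. Put $\varepsilon_K=K^{-1/2}+\omega^2(1/K)$, which tends to zero.

\begin{proposition}\label{p:couple}
For every $K$ there is a standard Wiener process $B$, which is a function of $W$, such that the Gaussian process $Z(t)=B(v(t))-F(t)B(v(1))$ satisfies
\[
\E\big[\sqrt K\{\hF(t)-F(t)\}-Z(t)\big]^2\le c\,\varepsilon_K,\qquad t\in[0,1].
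\]
The constant $c$ depends only on $A$.
\end{proposition}

\begin{proof}
Define the continuous martingale
\[
M(t)=2\sqrt K\int_0^t\{X(s)-X(\ul s)\}\,dX(s),\qquad t\in[0,1].
\]
We may assume that $W$ is defined on $[0,\infty)$. Setting $M(t)=M(1)+W(t)-W(1)$ for $t>1$, we obtain $[M]_t\to\infty$. Let $B$ be the Wiener process associated with $M$ in Section \ref{s:prelim}, and write $G(t)=B(v(t))$.

It\^o's formula, applied to the squared increment of $X$ on each cell, shows that $M(\ul t)=\sqrt K\{\hV(t)-F(\ul t)\}$. Hence $|U(t)-M(\ul t)|\le A/\sqrt K$. The increments of $[M]$ over the cells are independent. By the substitution $u=F(s)-F(\ul s)$ and Brownian scaling, the $k$th of them is
\[
4K\int_{I_k}\{X(s)-X(\ul s)\}^2f(s)\,ds\overset d=4Kp_k^2\int_0^1W^2(u)\,du .
\]
It has mean $2Kp_k^2$ and variance at most $c/K^2$, so $\Var[M]_{\ul t}\le c/K$. As $Kp_k$ is the average of $f$ over $I_k$,
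\[
0\le v(t)-\E[M]_{\ul t}=2\sum_{k\le Kt}\int_{I_k}(f-Kp_k)^2+2\int_{\ul t}^tf^2\le2\omega^2(1/K)+\frac{2A^2}K .
\]
Therefore $\E|[M]_{\ul t}-v(t)|\le c\,\varepsilon_K$, and \eqref{e:dds} yields
\begin{equation}\label{e:UG}
\E\{U(t)-G(t)\}^2\le c\,\varepsilon_K .
\end{equation}

By \eqref{e:id}, the difference to be estimated equals
\[
\{U(t)-G(t)\}-\hF(t)\{U(1)-G(1)\}-\{\hF(t)-F(t)\}\,G(1).
\]
The first two terms are covered by \eqref{e:UG}. For the third, the Cauchy--Schwarz inequality, the bound $|\hF-F|\le1$ and \eqref{e:mse} give
\[
\E\big[\{\hF(t)-F(t)\}^2G^2(1)\big]\le\big[\E\{\hF(t)-F(t)\}^2\;\E G^4(1)\big]^{1/2}\le cK^{-1/2}. \qedhere
\]
\end{proof}

\section{Proofs of the results of Section \ref{s:tests}}\label{a:B}

From now on, $\hF$, $Y$ and $Z$ without a subscript denote $N$-tuples of curves.

\subsection{Proof of Theorem \ref{t:main} (null limit and consistency)}\label{a:B1}

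\emph{The kernel.} For every $K$, the Gaussian process in Proposition \ref{p:couple} has the covariance on the right of \eqref{e:kernel}. By that proposition and the Cauchy--Schwarz inequality, $K\Cov(\hF_1(s),\hF_1(t))$ converges uniformly to it. This proves \eqref{e:cF} and \eqref{e:kernel}.

\medskip\noindent
\emph{The null limit.} Under $H_0^{(1)}$, all days have the same $F$ and $f$. Applying Proposition \ref{p:couple} to each $W_i$, we write
\[
\sqrt K(\hF_i-F)=Z_i+Y_i ,
\]
where the pairs $(Z_i,Y_i)$ are i.i.d., $Z_i$ is centered Gaussian with covariance $c_F$, and $\E\|Y_i\|^2\le c\,\varepsilon_K$. Neither $F$ nor $\E Y_i$ depends on $i$, so $\sqrt{\hS^{(1)}}=|Z+Y-\E Y|_N$. Lemma \ref{l:cusum}(i) and (ii) give, for every $N$,
\begin{equation}\label{e:step1}
\E\Big(\sqrt{\hS^{(1)}}-|Z|_N\Big)^2\le\E|Y-\E Y|_N^2\le c\,\varepsilon_K .
\end{equation}

Let $(\phi_\ell)$ be an orthonormal basis of $L^2$ consisting of eigenfunctions of $c_F$. The variables $\langle Z_i,\phi_\ell\rangle$, $i\le N$, $\ell\ge1$, are independent and centered normal with variances $\lambda_\ell$, and $\sum_\ell\lambda_\ell=\E\|Z_1\|^2\le c$. If $\zeta_1,\dots,\zeta_N$ are independent standard normal variables, then $(N^{-1/2}C_n(\zeta))_{n\le N}$ has exactly the law of a Brownian bridge at the points $n/N$. By Parseval's identity,
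\[
|Z|_N^2\overset d=S_N:=\sum_\ell\frac{\lambda_\ell}N\sum_{n=1}^N\BB_\ell^2\Big(\frac nN\Big)
=\sum_\ell\lambda_\ell\int_0^1\BB_\ell^2\Big(\frac{\lceil Nx\rceil}N\Big)dx .
\]
The triangle inequality and the bound $\E\{\BB_\ell(y)-\BB_\ell(x)\}^2\le|y-x|$ give
\begin{equation}\label{e:step2}
\E\Big(\sqrt{S_N}-\sqrt{S^{(1)}}\Big)^2
\le\sum_\ell\lambda_\ell\int_0^1\E\Big\{\BB_\ell\Big(\frac{\lceil Nx\rceil}N\Big)-\BB_\ell(x)\Big\}^2dx\le\frac cN .
\end{equation}
Together, \eqref{e:step1} and \eqref{e:step2} prove that $\hS^{(1)}\convd S^{(1)}$. They also prove \eqref{e:rate}.

\medskip\noindent
\emph{Consistency.} We no longer assume $H_0^{(1)}$. Lemma \ref{l:cusum}(ii), applied to the curves $\hF_i-F_i$, and \eqref{e:mse} show that $K\,\E|\hF-\E\hF|_N^2\le c$. Parts (i) and (iii) of the lemma then give
\begin{equation}\label{e:alt}
\sqrt{\hS^{(1)}}=\gamma_N\sqrt{NK}\,\|\delta\|+O_P(1),\qquad \delta:=\E\hF_1-\E\hF_N .
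\end{equation}
By \eqref{e:mse}, $\|\delta\|\to\|F_{(1)}-F_{(2)}\|$. This limit is positive if $H_0^{(1)}$ fails, and then $\hS^{(1)}\convP\infty$. \qed

\subsection{Proofs of Theorems \ref{t:local} and \ref{t:est} (local alternatives)}

Here $\sigma_{(2)}$ depends on $N$, but $\max f_{(2)}$ stays bounded. So \eqref{e:mse} holds with a fixed $A$, and \eqref{e:alt} remains valid.

\begin{proof}[Proof of Theorem \ref{t:local}]
By \eqref{e:alt}, it is enough to show that, for large $N$,
\begin{equation}\label{e:delta}
a_N/c\le\|\delta\|\le c\,a_N .
\end{equation}
Fix independent standard normal variables $\xi_1,\dots,\xi_K$. For a continuous function $q>0$, put $\hV_q(t)=\sum_{k\le Kt}\xi_k^2\int_{I_k}q$. Then $\hF_q=\hV_q/\hV_q(1)$ has the law of a daily curve with volatility $\sqrt q$. Let $F_q(t)=\int_0^tq\big/\int_0^1q$.

Now take $q=\sigma_{(1)}^2$ and $r=2\sigma_{(1)}\tilde\sigma+a\tilde\sigma^2$, where $0\le a\le\sup_Na_N$. For $a=a_N$ we have $\sigma_{(2)}^2=q+ar$. Since $\hV_{q+ar}=\hV_q+a\hV_r$,
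\[
\hF_{q+ar}-\hF_q=a\,w\,(\hF_r-\hF_q),\qquad w=\hV_r(1)/\hV_{q+ar}(1).
\]
The variable $w$ lies between the minimum and the maximum of $r/(q+ar)$, so $c_1\le w\le c_2$ uniformly in $a$. Taking expectations with $a=a_N$ and using \eqref{e:mse}, we obtain
\[
c_1\|F_r-F_q\|-cK^{-1/2}\le\|\delta\|/a_N\le c_2 .
\]
The ratio $r/q$ is a strictly increasing function of $\tilde\sigma/\sigma_{(1)}$, so it is not constant, and $F_r\ne F_q$. Thus $\|F_r-F_q\|$ is a positive continuous function of $a$ on a compact interval. It is therefore bounded away from zero, and \eqref{e:delta} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
We use the usual argument of H\'ajek--R\'enyi type, cf.\ \cite{Bai} and \cite{KKMWW}. Let $m=\lfloor N\theta\rfloor$, $e_i=\hF_i-\E\hF_i$ and $D_n=C_n(e)$, so that $C_n(\hF)=h_n\delta+D_n$. For $1\le b\le m$, put
\[
\eta=\max\big\{\|D_n-D_m\|/|n-m|:\ 0\le n\le N,\ |n-m|\ge b\big\}.
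\]
The quotient $(D_n-D_m)/(n-m)$ is the average of the $e_i$ over $n\wedge m<i\le n\vee m$, minus the average of all the $e_i$. We have $\E\|e_i\|^2\le c/K$. Doob's inequality on each block $2^jb\le|n-m|<2^{j+1}b$ therefore gives
\[
\E\eta^2\le\frac cK\Big(\frac1N+\sum_{j\ge0}\frac1{2^jb}\Big)\le\frac c{Kb}.
\]

Let $\kappa=\theta(1-\theta)/2$ and $|n-m|\ge b$. For large $N$, we have $h_m-h_n\ge\kappa|n-m|$ and $h_m+h_n\ge\kappa N$. As $D_0=0$, we also have $\|D_m\|\le N\eta$, and hence $\|D_m+D_n\|\le3N\eta$. So both fractions on the right of
\[
\frac{\|C_m(\hF)\|^2-\|C_n(\hF)\|^2}{h_m^2-h_n^2}
=\Big\langle\delta+\frac{D_m-D_n}{h_m-h_n},\ \delta+\frac{D_m+D_n}{h_m+h_n}\Big\rangle
\]
have norm at most $3\eta/\kappa$. If $\eta\le\kappa\|\delta\|/9$, the inner product is at least $2\|\delta\|^2/9>0$, and $n$ is not a maximizer. By Markov's inequality and \eqref{e:delta},
\[
\mathbb P\big(|N\hat\theta^{(1)}-m|\ge b\big)\le\frac c{Kb\,a_N^2}.
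\]
For a fixed $x\ge1$, take $b=x\max\{1,1/(Ka_N^2)\}$. Then $b\le m$ for large $N$, and the bound is at most $c/x$.
\end{proof}

\subsection{Proof of Proposition \ref{p:other} (the other two tests)}

In the notation of Appendix \ref{a:A}, $\log\hQ_i(1)=2g_i+\log\|\sigma_i\|^2+\log T_i$, where $T_i=\hV_i(1)$. Expanding the sixth power of $T_i-1=\sum_kp_k(\xi_k^2-1)$ gives $\E(T_i-1)^6=O(K^{-3})$. Since $T_i\ge(\min f_i)K^{-1}\sum_k\xi_k^2$, we also have $\E T_i^{-2}\le cK^2/\{(K-2)(K-4)\}$ for $K\ge5$. For $x>0$,
\[
\log^2x\le\frac{(x-1)^2}x,\qquad
\Big|\log x-(x-1)+\frac{(x-1)^2}2\Big|\le|x-1|^3\Big(1+\frac1x\Big).
\]
The Cauchy--Schwarz inequality now gives $\E\log^2T_i=O(1/K)$ and
\begin{equation}\label{e:logbias}
\E\log T_i=-\sum_kp_k^2+O(K^{-3/2})=-\frac{\|f_i\|^2+o(1)}K .
\end{equation}
Put $\mu_i=\log\|\sigma_i\|^2+\E\log T_i$. By Lemma \ref{l:cusum}(i) and (ii),
\[
\sqrt{\hS^{(2)}}=|2g+\mu|_N+o_P(1).
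\]
Condition 4 and the continuous mapping theorem give $|2g|_N^2\convd S^{(2)}$. By Lemma \ref{l:cusum}(iii), $\hS^{(2)}\convd S^{(2)}$ if $\sqrt N|\mu_N-\mu_1|\to0$, and $\hS^{(2)}\convP\infty$ if $\sqrt N|\mu_N-\mu_1|\to\infty$.

(i) Under $H_0$, the sequence $\mu$ is constant. As $|2g|_N$ is independent of $\hS^{(1)}$, Theorem \ref{t:main} gives the joint limit. The functions $\Lambda^{(j)}$ are continuous, so the two variables $1-\Lambda^{(j)}(\hS^{(j)})$ converge jointly to independent uniform variables. Hence $\hS\convd\chi_4^2$.

(ii) If $H_0^{(2)}$ fails, $\mu_N-\mu_1$ has a nonzero limit. If $\sigma_{(2)}=(1+a_N)\sigma_{(1)}$, then $f_{(1)}=f_{(2)}$, and $\mu_N-\mu_1=2\log(1+a_N)$. In both cases $\hS^{(2)}\convP\infty$. If $H_0$ fails, so does $H_0^{(1)}$ or $H_0^{(2)}$, and one of the two nonnegative terms of $\hS$ diverges.

(iii) Under $H_0^{(2)}$, relation \eqref{e:logbias} gives $K(\mu_N-\mu_1)\to\|f_{(1)}\|^2-\|f_{(2)}\|^2$. Both claims follow. \qed

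\end{document}
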